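\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\M}{\operatorname{median}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the progression extrapolation principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting a conditional median beyond the observed predictors requires
assumptions on the tails of the data. The \texttt{progression} principle of
Buritic\'a and Engelke combines a parametric median on Laplace scale with
generalized Pareto margins, and their main theorem states that the relative
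error of this approximation vanishes uniformly on an extrapolation range. We
give a short and elementary proof, for both the first-order and the
second-order ranges. It rests on one telescoping sum and needs neither Potter's
bounds nor the uniform inequalities of extended regular variation. We also show
by counterexamples that two conventions, which are used in the original proof
but not in the original statement, are necessary.
\end{abstract}

\section{Introduction}

A common target in the regression of a response $Y$ on a predictor $X$ is the
conditional median
\[
 m(x)=\M(Y\mid X=x).
\]
When $x$ is larger than nearly all training predictors, the data say little
about $m(x)$ unless some structure links the two regions. \citet{BE} find such
structure in extreme value theory. They move both variables to Laplace margins,
model the transformed median by $ax^*+b(x^*)^\beta$, and replace the marginal
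tails above a probability level $\tau_0$ by generalized Pareto distributions
(GPD). For the resulting approximation $\tilde m$, their Theorem~1 states that
\begin{equation}\label{eq:main}
 \lim_{\tau_0\to1}\ \sup_{Q_X(\tau_0)<x<\nu(\tau_0)}
 \left|\frac{\tilde m(x)}{m(x)}-1\right|=0,
\end{equation}
where $Q_X$ is the quantile function of $X$ and the boundary $\nu(\tau_0)$
depends on the regularity of the two tails.

The original proof uses Potter's bounds and the first- and second-order uniform
inequalities for extended regularly varying functions. It argues separately
according to the shape parameter of $Y$, the order of the tail condition,
whether $a$ vanishes, and whether the prediction lies above or below the truth.

Our proof starts from the observation that \eqref{eq:main} asks only for an
error $o(1)$, not for its rate. We cut the extrapolation range into unit steps
on Laplace scale. The errors of the full steps have a sum that tends to zero,
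either because there are boundedly many of them or because a geometric series
bounds them. The one fractional step that remains is controlled by
monotonicity. A second-order condition is therefore needed only for steps of
length $\pm1$, and its uniform version is never required. A single estimate
then serves both margins, all shape parameters and both orders, and
\eqref{eq:main} follows in a few lines.

Section~\ref{sec:prelim} writes the tail conditions on Laplace scale and states
the marginal lemma. Section~\ref{sec:principle} states the theorem, including
the two conventions on which it depends. The models in
Section~\ref{sec:models} show that it fails without them. The proofs are
collected in the appendix; Appendices~\ref{app:lemma} and~\ref{app:thm} contain
the whole proof of the theorem.

\subsection{Related work}

The principle and the theorem are due to \citet{BE}, whose median model builds
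on \citet{HT}; see \citet{EGS} for a survey of the area. We know of no other
proof of the theorem. The division of the error into three sources, and the
order in which Appendix~\ref{app:thm} treats them, follow \citet{BE}. What
changes is the way these errors are bounded.

The accuracy of marginal GPD extrapolation is a classical subject. The uniform
second-order inequality used in the original proof goes back to
\citet{Drees}; see \citet[Theorem~2.3.6]{dHF}. Relative errors of tail
probabilities and quantiles are studied by \citet{SW}, \citet{BRW},
\citet{DHL} and \citet{ADG}. \citet{deValk} also indexes quantiles by
log-probabilities and measures errors on that scale. We do not claim the
marginal limits of Lemma~\ref{lem:marg} as new; the first two parts correspond
to Lemma~1 of \citet{BE}.

Our tools are classical too. Summing unit increments on logarithmic scale is
the device behind Karamata's representation theorem \citep{BGT}. The idea of
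turning a rate for one step into uniformity over a growing range underlies the
work of \citet{BS} and \citet{Anderson} on slow variation. Our contribution is
to show that this device alone proves the regression theorem.

\section{Preliminaries: marginal tail extrapolation}\label{sec:prelim}

\subsection{First- and second-order conditions on Laplace scale}

Let $F=1-\bar F$ be a continuous distribution function with infinite upper
endpoint and quantile function $Q$. Let $F_L$ and $Q_L$ belong to the standard
Laplace law, so that $\bar F_L(v)=e^{-v}/2$ for $v\ge0$. The maps to and from
Laplace scale are
\[
 T=Q_L\circ F,\qquad G=Q\circ F_L .
\]
Both are non-decreasing, $G(v)\to\infty$ as $v\to\infty$, and $T\{G(v)\}=v$.
Whenever $T(x)$ is finite,
\begin{equation}\label{eq:sandwich}
 G\{T(x)\}\le x\le G\{T(x)+\epsilon\}\qquad\text{for all }\epsilon>0 .
\end{equation}
We index the threshold by $t=Q_L(\tau_0)\to\infty$, so that $u=Q(\tau_0)=G(t)$.
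For a shape parameter $\gamma\ge0$ and a scale function $\sigma>0$, put
\[
 h(s)=\int_0^se^{\gamma v}\,dv,\qquad \alpha(t)=\sigma\{G(t)\},\qquad
 E(t,s)=\frac{G(t+s)-G(t)}{\alpha(t)}-h(s),
\]
and note that
\begin{equation}\label{eq:h}
 h(s+v)=h(s)+e^{\gamma s}h(v),\qquad e^{\gamma s}=1+\gamma h(s).
\end{equation}

The first-order domain of attraction condition says that
$\bar F\{u+x\sigma(u)\}/\bar F(u)\to(1+\gamma x)^{-1/\gamma}$ for $x\ge0$, read
as $e^{-x}$ if $\gamma=0$. The second-order condition says that the error in
this limit, divided by an auxiliary function $\Sigma(u)\to0$, has a non-trivial
limit, with a parameter $\rho\le0$. Like the proof in \citet[Appendix~A]{BE},
we start from the standard quantile forms of these hypotheses
\citep[Theorem~1.1.6, Section~2.3 and Theorem~B.3.19]{dHF}. The first-order
condition is
\begin{equation}\label{eq:first}
 E(t,s)\to0\qquad\text{for each }s\in\mathbb R .
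\end{equation}
The second-order condition is that, with $A(t)=\Sigma\{G(t)\}\to0$, the ratio
$E(t,s)/A(t)$ tends to $\int_0^se^{\gamma v}\int_0^ve^{\rho y}\,dy\,dv$ for each
$s\in\mathbb R$, where $z\mapsto|A(\log z)|$ is regularly varying with index
$\rho$. Both are pointwise statements. Of the second, the proof of the theorem
uses only
\begin{equation}\label{eq:second}
 E(t,\pm1)=O(|A(t)|),\qquad A(t)\to0,\qquad A(t+1)/A(t)\to e^{\rho}.
\end{equation}
Exact GPD tails, for which \citet{BE} write $\rho=-\infty$, satisfy
\eqref{eq:second} with $A(t)=e^{-t}$ and $\rho=-1$.

For $\gamma=0$ we sometimes assume that
$\{-\log\bar F(u)\}^\delta\sigma(u)/u\to0$ for some $\delta>0$. Since
$-\log\bar F\{G(t)\}=t+\log2$, this gives
\begin{equation}\label{eq:delta}
 \alpha(t)/G(t)=o(t^{-\delta}).
\end{equation}

\subsection{Accuracy of the marginal approximations}

Let $\tilde F$ and $\tilde Q$ agree with $F$ and $Q$ up to the threshold and
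follow the GPD with parameters $\gamma$ and $\sigma(u)$ above it. On Laplace
scale, $\tilde G=\tilde Q\circ F_L$ equals $G$ on $(-\infty,t]$, and
\[
 \tilde G(t+s)=G(t)+\alpha(t)h(s),\qquad s\ge0 .
\]
Above the threshold, $\tilde T=Q_L\circ\tilde F$ is the inverse of $\tilde G$.

\begin{definition}\label{def:adm}
Let $F$ satisfy \eqref{eq:first}. A range $S=S(t)\in[0,\infty]$ is
\emph{admissible} for $F$ if it is bounded as $t\to\infty$, or if $F$ satisfies
\eqref{eq:second} and
\begin{equation}\label{eq:range}
 A(t)\,e^{(\rho+\eta)S(t)}\to0\qquad\text{for some }\eta>0 .
\end{equation}
\end{definition}

If $\rho<0$, every range is admissible, including $S=\infty$. Adding a positive
constant to an admissible range leaves it admissible.

\begin{lemma}\label{lem:marg}
Let $F$ satisfy \eqref{eq:first} and let $S$ be admissible for $F$.
\begin{itemize}
\item[(a)] As $t\to\infty$, $\tilde G(v)/G(v)\to1$ uniformly in
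 $t\le v\le t+S$.
\item[(b)] As $t\to\infty$, $\tilde T(x)-T(x)\to0$ uniformly over $x>u$ with
 $T(x)\le t+S$. If $\gamma=0>\rho$ and $S$ is unbounded, we require here that
 $\sigma$ is constant.
\item[(c)] If $w\to\infty$ and $d\to0$, then $G(w+d)/G(w)\to1$. Under
 \eqref{eq:delta}, $d=O(\log w)$ suffices.
\end{itemize}
\end{lemma}

\section{Regression extrapolation principle}\label{sec:principle}

\subsection{Modeling assumption}

Let $X$ and $Y$ have continuous distribution functions; subscripts indicate the
margin to which a quantity belongs. Write $X^*=T_X(X)$, $Y^*=T_Y(Y)$,
$x^*=T_X(x)$ and $m^*(x^*)=\M(Y^*\mid X^*=x^*)$. Medians commute with monotone
maps, and as in \citet{BE} we use versions for which
\begin{equation}\label{eq:equiv}
 m^*(x^*)=T_Y\{m(x)\}.
\end{equation}

\begin{assumption}\label{ass}
There is a function $\ell(v)=av+bv^\beta$ with $a\in[-1,1]$, $b\in\mathbb R$
and $\beta\in[0,1)$, where $\beta=0$ if $|a|=1$ and $b,\beta\ne0$ if $a=0$,
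such that $r(v)=|m^*(v)-\ell(v)|\to0$ as $v\to\infty$.
\end{assumption}

Either $\ell(v)\to\infty$, which happens if $a>0$ or $a=0<b$, or
$\ell(v)\to-\infty$.

\subsection{Extrapolation principle}

If $\ell(v)\to\infty$, the \texttt{progression} approximation is
\[
 \tilde m(x)=\tilde G_Y\{\ell(\tilde x^*)\},\qquad \tilde x^*=\tilde T_X(x),
 \qquad x>u_X=Q_X(\tau_0).
\]
If $\ell(v)\to-\infty$, it is the negative of the approximation for $(X,-Y)$.
Each of its three errors is matched by one part of Lemma~\ref{lem:marg}:
replacing $G_Y$ by $\tilde G_Y$ by part~(a), replacing $x^*$ by $\tilde x^*$ by
part~(b), and replacing $m^*$ by $\ell$ by part~(c). A boundary
$\nu=\nu(\tau_0)\le\infty$ corresponds to the range
\begin{equation}\label{eq:S}
 S=T_X(\nu)-t=\log\{\bar F_X(u_X)/\bar F_X(\nu)\}.
\end{equation}

\begin{theorem}[\citealp{BE}]\label{thm}
Let $X$ and $Y$ have infinite upper endpoints and satisfy the first-order
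condition with $\gamma_X,\gamma_Y\ge0$, and let Assumption~\ref{ass} hold with
$\ell(v)\to\infty$. Then \eqref{eq:main} holds in each of the following cases.
\begin{itemize}
\item[(i)] The ratio $\bar F_X(u_X)/\bar F_X(\nu)$ is bounded.
\item[(ii)] Both margins satisfy the second-order condition, and for
 $Z\in\{X,Y\}$ there is $\eta>0$ with
 \[
  \Sigma_Z\{Q_Z(\tau_0)\}
  \left\{\frac{\bar F_X(u_X)}{\bar F_X(\nu)}\right\}^{\rho_Z+\eta}\to0 .
 \]
 If $\gamma_X=0>\rho_X$, the scale $\sigma_X$ is normalized to be constant.
\end{itemize}
In particular, $\nu=\infty$ is allowed if $\rho_X,\rho_Y<0$. If $\gamma_Y=0$
and $Y$ satisfies \eqref{eq:delta}, then $r(v)=O(\log v)$ suffices in both
cases. If $\ell(v)\to-\infty$, the same statements hold with the conditions on
$Y$ imposed on $-Y$.
\end{theorem}

\begin{remark}
Two points are explicit here that are implicit in \citet{BE}. First, their
proof applies the uniform second-order inequality, which is valid for a
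specially normalized scale function. For $\gamma=0>\rho$ that function is
constant \citep[Theorem~2.3.6]{dHF}. Second, their statement places $a=0$ in
the upper-tail case, while their proof then assumes $b>0$; we place $a=0>b$ in
the lower-tail case. Section~\ref{sec:models} shows that the statement is false
without either convention.
\end{remark}

The two-sided bound and the bound on the expected test error in
\citet[Corollary~1 and Theorem~2]{BE} follow as they do there, by applying
Theorem~\ref{thm} in each tail of $X$ and integrating.

\section{Models}\label{sec:models}

\subsection{The scale of the predictor}

The normalization in Theorem~\ref{thm}(ii) excludes no distribution, and it
matters in only one configuration of the parameters.

\begin{proposition}\label{prop}
Let $X$ satisfy the second-order condition with $\gamma_X=0>\rho_X$.
\begin{itemize}
\item[(a)] The limit $c=\lim_{t\to\infty}\alpha_X(t)$ exists in $(0,\infty)$,
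 and \eqref{eq:first} and \eqref{eq:second} hold with the constant scale $c$.
\item[(b)] Theorem~\ref{thm}(ii) also holds for the original scale function,
 unless $\gamma_Y>0>\rho_Y$. In that case it holds if $A_X(t)S(t)\to0$.
\end{itemize}
\end{proposition}

\begin{example}
Let $\bar F_X(x)=1/(1+e^x)$ and $Y=e^{2X}$. Assumption~\ref{ass} holds with
$\ell(v)=v$ and $r=0$. For $v\ge0$ we have $G_X(v)=\log(2e^v-1)$ and
$G_Y(v)=(2e^v-1)^2$. Take the usual von Mises scales $\alpha=G'$ and put
$q=e^{-t}/2$. With $\gamma_X=0$ and $\gamma_Y=2$, direct calculation gives
\[
 E_X(t,s)=-q(s-1+e^{-s})+O(q^2),\qquad
 E_Y(t,s)=\frac{q}{1-q}\,\frac{(e^s-1)^2}{2}.
\]
Both margins thus satisfy the second-order condition with $\rho=-1$, which
allows $\nu=\infty$. But $\alpha_X(t)=1/(1-q)$, so for fixed $t$ and
$x\to\infty$ we get $\tilde m(x)=O(e^{2(1-q)x})=o\{m(x)\}$. The supremum in
\eqref{eq:main} is therefore at least one at every threshold. With the constant
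scale $\sigma_X=1$, Theorem~\ref{thm} applies.
\end{example}

\subsection{Negative sub-linear dependence}

If $a=0>b$, conditions on the upper tail of $Y$ do not suffice.

\begin{example}
Let $X$ be standard Laplace, and set $Y^*=-\sqrt{X+1}$ on $\{X>8\}$. This event
contributes the sub-density $|y|e^{1-y^2}\le e^{-|y|}/2$ on $y<-3$. On
$\{X\le8\}$, draw $Y^*$ from the normalized remainder of the Laplace density,
so that $Y^*$ is standard Laplace. Let $Y=G_Y(Y^*)$, where $G_Y(v)=-e^{v^2}$
for $v\le0$ and $G_Y(v)=v-1$ for $v\ge0$. Both upper tails are exactly
exponential, and Assumption~\ref{ass} holds with $\ell(v)=-\sqrt v$. The
upper-tail approximations are exact, yet for large $x$ they give
$\tilde G_Y\{\ell(\tilde x^*)\}=-e^{x}$, whereas $m(x)=-e^{x+1}$.
\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:marg}}\label{app:lemma}

Throughout, $t$ is large, and implied constants do not depend on $t$, $s$ or
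$j$.

\paragraph{The step errors.}
Monotone functions that converge pointwise to a continuous function converge
uniformly on compact intervals (P\'olya's theorem). Hence \eqref{eq:first}
gives
\[
 \omega(t)=\sup_{t'\ge t}\ \sup_{|s|\le1}|E(t',s)|\to0 .
\]
Put $\eps(t)=|E(t,1)|+|E(t,-1)|$ and $\Delta=\sum_{0\le j\le S}\eps(t+j)$. If
$S$ is bounded, then $(1+S)\Delta\to0$. Otherwise \eqref{eq:second} holds, and
for any fixed $\kappa>\rho$, induction on $j$ gives
$|A(t+j)|\le|A(t)|e^{\kappa j}$. If $\rho=0$, the choice $\kappa=\eta/2$ yields
$(1+S)\Delta=O(|A(t)|e^{\eta S})\to0$. If $\rho<0$, the choice $\kappa=\rho/2$
yields $\Delta=O(|A(t)|)$. Thus
\begin{equation}\label{eq:Delta}
 \Delta\to0,\qquad\text{and } S\Delta\to0
 \text{ unless $S$ is unbounded and $\rho<0$.}
\end{equation}

\paragraph{The telescoping sum.}
Compute one increment of $G$ from each of its two ends:
\begin{equation}\label{eq:twoends}
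 G(t+1)-G(t)=\alpha(t)\{h(1)+E(t,1)\}
 =\alpha(t+1)\{e^{-\gamma}h(1)-E(t+1,-1)\}.
\end{equation}
This shows that $\log\{\alpha(t+1)/\alpha(t)\}=\gamma+O\{\eps(t)+\eps(t+1)\}$.
Summing, we obtain
\begin{equation}\label{eq:scale}
 \alpha(t+j)=\alpha(t)e^{\gamma j}\{1+O(\Delta)\}
 \qquad\text{for integers }0\le j\le S .
\end{equation}
Now write $s\in[0,S]$ as $s=n+v$ with $n$ an integer and $0\le v<1$. Then
\begin{equation}\label{eq:tele}
 G(t+s)-G(t)=\sum_{j=0}^{n-1}\alpha(t+j)\{h(1)+E(t+j,1)\}
 +\alpha(t+n)\{h(v)+E(t+n,v)\}.
\end{equation}
Here $|E(t+j,1)|\le\Delta$ and $|E(t+n,v)|\le\omega(t)$, while
$\sum_{j<n}e^{\gamma j}h(1)+e^{\gamma n}h(v)=h(s)$ by \eqref{eq:h}. Inserting
\eqref{eq:scale} gives the key estimate
\begin{equation}\label{eq:key}
 E(t,s)=O\{\Delta\,h(s)+\omega(t)e^{\gamma s}\},\qquad 0\le s\le S .
\end{equation}

\paragraph{Part (a).}
We have $G(t)\ge G(t)-G(t-1)\sim e^{-\gamma}h(1)\alpha(t)$, so
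$\alpha(t)=O\{G(t)\}$. By \eqref{eq:key} and \eqref{eq:h}, uniformly in
$0\le s\le S$,
\[
 G(t+s)-\tilde G(t+s)=\alpha(t)E(t,s)
 =o\{\alpha(t)+\alpha(t)h(s)\}=o\{\tilde G(t+s)\}.
\]

\paragraph{Part (b).}
We apply the estimates above to the admissible range $S+1$ and claim that
\[
 \zeta=\sup_{0\le s\le S+1}e^{-\gamma s}|E(t,s)|\to0 .
\]
Since $e^{-\gamma s}h(s)\le\min(s,1/\gamma)$, this follows from \eqref{eq:key}
and \eqref{eq:Delta}, except when $\gamma=0>\rho$ and $S$ is unbounded. In that
case $\alpha$ is constant, and \eqref{eq:tele} gives
$|E(t,s)|\le\Delta+\omega(t)$ directly.

Write $T(x)=t+s$ and $\tilde T(x)=t+\tilde s$, so that
$x=G(t)+\alpha(t)h(\tilde s)$. For $0<\epsilon\le1$, \eqref{eq:sandwich} reads
\begin{equation}\label{eq:invert}
 h(s)+E(t,s)\le h(\tilde s)\le h(s+\epsilon)+E(t,s+\epsilon).
\end{equation}
Letting $\epsilon\downarrow0$ and using \eqref{eq:h}, we get
$|h(\tilde s-s)|=e^{-\gamma s}|h(\tilde s)-h(s)|\le\zeta$. As $h$ is strictly
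increasing with $h(0)=0$, it follows that $\tilde s-s\to0$ uniformly.

\paragraph{Part (c).}
By the definition of $E$,
\[
 \frac{G(w+d)}{G(w)}-1=\frac{\alpha(w)}{G(w)}\{h(d)+E(w,d)\}.
\]
If $d\to0$, this is $O\{|h(d)|+\omega(w)\}\to0$, because $\alpha/G$ is bounded.
Under \eqref{eq:delta}, the choice $d=1$ shows that
$\log G(w+1)-\log G(w)=O(w^{-\delta})$. A shift $d=O(\log w)$ is covered by
$O(\log w)$ unit steps inside $[w/2,2w]$. By monotonicity, it changes $\log G$
by $O(w^{-\delta}\log w)\to0$. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

Since $T_{-Y}(-y)=-T_Y(y)$, replacing $Y$ by $-Y$ changes the signs of $\ell$,
$m^*$, $m$ and $\tilde m$. We may therefore assume that $\ell(v)\to\infty$. On
$[1,\infty)$ the function $\ell$ is Lipschitz and satisfies $\ell(v)\le v+C$
for a constant $C>0$. Moreover, $\log v=O\{\log\ell(v)\}$ as $v\to\infty$. In
both cases (i) and (ii), the range $S$ in \eqref{eq:S} is admissible for both
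margins.

Take any sequence of thresholds $t\to\infty$ and of points $x\in(u_X,\nu)$, so
that $t\le x^*\le t+S$. It suffices to show that $\tilde m(x)\sim m(x)$. Put
$w=\ell(\tilde x^*)$. Lemma~\ref{lem:marg}(b) for $X$ gives
$\tilde x^*=x^*+o(1)$, and hence $w=\ell(x^*)+o(1)$. In particular,
$w\to\infty$ and eventually $w\le t+S+C+1$. Lemma~\ref{lem:marg}(a) for $Y$,
with the range $S+C+1$, yields
\[
 \tilde m(x)=\tilde G_Y(w)\sim G_Y(w),
\]
with equality whenever $w\le t$. Next, $d=m^*(x^*)-w$ satisfies
$|d|\le r(x^*)+o(1)$. This is $o(1)$ under Assumption~\ref{ass}, and
$O(\log w)$ if $r(v)=O(\log v)$. By \eqref{eq:equiv} and \eqref{eq:sandwich},
\[
 G_Y(w+d)\le m(x)\le G_Y(w+d+1/t).
\]
By Lemma~\ref{lem:marg}(c), both bounds are asymptotic to $G_Y(w)$. Hence
$m(x)\sim G_Y(w)\sim\tilde m(x)$. \qed

\section{Proof of Proposition~\ref{prop}}

(a) We drop the subscript $X$. With $S=\infty$ we have $\Delta=O(|A(t)|)$. By
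\eqref{eq:twoends} and \eqref{eq:scale}, the limit
$c(t)=\lim_{j\to\infty}\alpha(t+j)$ exists for large $t$ and equals
$\alpha(t)\{1+O(|A(t)|)\}$. For fixed $v$, applying \eqref{eq:first} at $t+v$
and at $t$ gives
\[
 \alpha(t+v)\sim G(t+v+1)-G(t+v)\sim\alpha(t).
\]
Hence $c(t)$ is a constant $c$. Replacing $\alpha(t)$ by $c$ changes $E(t,s)$
by $O(|A(t)|)$ for each $s$, which preserves \eqref{eq:first} and
\eqref{eq:second}.

(b) For the original scale, \eqref{eq:key} and \eqref{eq:invert} give
\begin{equation}\label{eq:drift}
 \tilde x^*-x^*=O\{|A_X(t)|(x^*-t)\}+o(1).
\end{equation}
If $A_X(t)S(t)\to0$, this is $o(1)$, and Appendix~\ref{app:thm} applies
unchanged. This covers the case $\rho_Y=0$, because then $A_X=o(|A_Y|)$ by
regular variation, and $|A_Y|S\le|A_Y|e^{\eta S}/\eta\to0$.

It remains to treat $\gamma_Y=0>\rho_Y$. Part (a), applied to $Y$, shows that
$G_Y(v+1)-G_Y(v)\to c_Y>0$, so that $G_Y(v)\sim c_Yv$ by monotonicity. By
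\eqref{eq:drift} we have $\tilde x^*\sim x^*$, and therefore
$w=\ell(\tilde x^*)\sim\ell(x^*)\sim m^*(x^*)$. Lemma~\ref{lem:marg}(a) with
$S=\infty$, together with \eqref{eq:equiv} and \eqref{eq:sandwich}, now gives
$\tilde m(x)\sim c_Yw\sim m(x)$. \qed

\end{document}
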